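\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Tight Bounds on the Gaussian Kernel Margin\\ of Separated Data in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the margin of the Gaussian kernel
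\[
k(x,x')=e^{-\norm{x-x'}^2/2}
\]
can be on $n$ labeled points in $\R^d$ whose two classes are at distance at least $\Delta$. This also determines how ill-conditioned the kernel matrix of $n$ pairwise separated points can be. The classical eigenvalue bound is of order $\exp(-O(d^2/\Delta^2))$, and it degenerates in high dimension.

Our bounds match up to a constant factor in the exponent for all $n$, $d$ and $\Delta$. For constant separation and unrestricted dimension, the worst-case margin and the worst-case smallest eigenvalue are both
\[
n^{-\Theta\left(\log n/(\log\log n)^2\right)}.
\]
In particular, the worst case already occurs in dimension $\log n/\log\log n$, which is below the dimension reached by random projections. The main step shows that a small margin forces the effective dimension of a localized kernel matrix to grow at each of many bandwidths. We also obtain tight bounds for all radial kernels that are positive definite in every dimension, for dot-product kernels with geometrically decaying coefficients, and for the polynomial threshold degree of separated data.
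\end{abstract}

\section{Introduction}

The Gaussian kernel is the default choice in support vector machines and Gaussian process regression. One reason is its universality: any two disjoint compact sets can be separated with a positive margin in its feature space \cite{Ste01}. Guarantees for kernel algorithms, however, depend on the size of that margin, and universality does not provide one.

A natural assumption is that the classes are some distance $\Delta$ apart in the input space. Separation of this kind has been observed in standard image data sets \cite{YRZSC20}. In this paper we ask what margin it guarantees in the feature space. In low dimension, Fourier analysis gives a good answer. When $\Delta$ exceeds a multiple of $\sqrt{\log n}$, opposite classes barely interact and the answer is elementary. In the remaining case, where the dimension is high and the classes interact, the best general guarantee we know of is exponentially small in $n$.

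We show that at constant separation the truth is quasi-polynomial, and we find the exponent up to a constant factor in every regime. The question arises in at least two settings.

\paragraph{Large-margin classification.}
If the margin is $\gamma$, then $1/\gamma$ is the norm of the hard-margin support vector machine, and $1/\gamma^2$ bounds the number of mistakes of the kernel perceptron \cite{Nov62}. The worst-case margin is therefore the cost of fitting arbitrary separated labels at a fixed bandwidth.

\paragraph{Kernel linear systems.}
Kernel interpolation and sparse Gaussian process methods solve linear systems in the kernel matrix. Its smallest eigenvalue controls the numerical precision and the number of gradient steps they need. Enforcing a minimum distance between the points is an established way to keep these systems stable \cite{Wen05,TBAFWRG24}, but the available guarantees deteriorate rapidly with the dimension.

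\subsection{Problem Definition}

A \emph{data set} consists of $n\ge2$ points $x_1,\dots,x_n\in\R^d$ with labels $y_1,\dots,y_n\in\{\pm1\}$. It is \emph{$\Delta$-class-separated} if $\norm{x_i-x_j}\ge\Delta$ whenever $y_i\ne y_j$. Points with the same label may be arbitrarily close. The points are \emph{pairwise $\Delta$-separated} if $\norm{x_i-x_j}\ge\Delta$ whenever $i\ne j$.

Let $\cH$ be the reproducing kernel Hilbert space of $k$, and let $K=[k(x_i,x_j)]$ be the kernel matrix. The \emph{margin} of the data set is
\[
\gamma=\max_{\norm{f}_{\cH}\le1}\ \min_i\ y_if(x_i).
\]
Unless stated otherwise, $k$ is the Gaussian kernel with bandwidth $1$. For bandwidth $\sigma$, replace $\Delta$ by $\Delta/\sigma$. Our question is the following.
\begin{quote}
\emph{As a function of $n$, $d$ and $\Delta$, how large can $1/\gamma$ be for a $\Delta$-class-separated data set? How large can $1/\lambda_{\min}(K)$ be for pairwise $\Delta$-separated points?}
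\end{quote}
The terms lower bound and upper bound always refer to these two costs. Thus a lower bound is a hard instance, and an upper bound is a guarantee for all instances.

\subsection{Separation Regimes}

The problem behaves differently in three ranges of $\Delta$.
\begin{itemize}
\item \emph{$\Delta^2\ge2\log(2n)$.} For pairwise separated points, each off-diagonal entry of $K$ is at most $1/(2n)$. Hence $\lambda_{\min}(K)\ge1/2$.
\item \emph{$1/n<\Delta^2<2\log(2n)$.} Diagonal dominance can fail, and the worst configuration depends on how many dimensions are available. This range contains constant separation and is our main concern.
\item \emph{$\Delta^2\le1/n$.} Here we will find that points on a line are as hard as any others.
\end{itemize}

\subsection{Margin and Conditioning}

Call $c\in\R^n$ \emph{admissible} if $y_ic_i\ge0$ for every $i$. By the minimax theorem, $\gamma$ is the distance in $\cH$ from the origin to the convex hull of the functions $y_ik(x_i,\cdot)$. That is,
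\begin{equation}\label{eq:dual}
\gamma^2=\min\{c^\top Kc:\ c\text{ admissible},\ \norm{c}_1=1\}.
\end{equation}
Every vector is admissible for some labeling, and $\norm c_2\le\norm c_1\le\sqrt n\norm c_2$. For fixed points it follows that
\begin{equation}\label{eq:eig}
\min_y\gamma^2\ \le\ \lambda_{\min}(K)\ \le\ n\min_y\gamma^2 .
\end{equation}
Both relations hold for every positive semidefinite kernel. We prove our guarantees under class separation, and our hard instances are pairwise separated. By \eqref{eq:eig}, each result then applies to both questions.

\section{Related Work}

Table~\ref{tab} summarizes the bounds at unit separation.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Bound on $\log(n/\lambda_{\min})$ & Value for $d=n$\\
\midrule
Lagrange interpolation (folklore) & $O(n\log n)$ & $O(n\log n)$\\
Fourier minorants \cite{NW92,Sch95,DI19} & $O(\log n+d^2)$ & $O(n^2)$\\
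\midrule
\textbf{This paper} & $\Theta\big(\log n+\min\{d,\frac{\log n}{\log\log n}\}^2\big)$ & $\Theta\big(\frac{\log^2n}{(\log\log n)^2}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case conditioning of the Gaussian kernel matrix of $n$ pairwise $1$-separated points in $\R^d$.}
\label{tab}
\end{table}

\paragraph{Scattered Data Interpolation}
Bounds on $\lambda_{\min}(K)$ in terms of the separation go back to Narcowich and Ward \cite{NW92} and Schaback \cite{Sch95}. For the Gaussian kernel the exponent is of order $d^2/\Delta^2$; see \cite[Corollary 12.4]{Wen05}. Later work improves the constants \cite{DI19,WI24} and applies the bounds to Gaussian processes \cite{TBAFWRG24}. These estimates are uniform in $n$, so they must deteriorate with $d$. Our Lemma~\ref{lem:lowdim} adapts their band-limited functions to class separation.

In the other direction, vectors that annihilate low-degree polynomials are a standard source of small eigenvalues \cite{BSW92,Sch94}. Our hard instances use this construction with an optimized dimension. The new part of this paper is the matching guarantee.

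\paragraph{Gaussian Mixtures}
Related cancellations make Gaussian mixtures hard to distinguish \cite{ABGRV14,RV17}. The closest work is that of Qiao et al.\ \cite{QGRDZ22}, who nearly determine the separation needed to learn $n$ components efficiently in dimension $O(\log n/\log\log n)$. Their lower bound also matches moments on a packing. The cost of their Fourier test has an exponent that grows with $d$.

Aragam and Tai \cite{AT23} approximate a Gaussian very accurately by translates centered in a different interval, at the price of exponentially large coefficients. Lemma~\ref{lem:rescale} uses the same kind of trade between coefficient size and truncation error, for dilations in place of translations.

\paragraph{Over-parameterized Networks}
Convergence proofs for wide networks need the smallest eigenvalue of a dot-product kernel on $\delta$-separated unit vectors. For the ReLU activation it is at least inverse polynomial \cite{OS20}. For smooth activations it can be much smaller, and the usual guarantee applies Gershgorin's theorem to a Hadamard power of order $\delta^{-2}\log n$ \cite{PSG20}. For kernels with geometrically decaying coefficients, that argument gives $n^{-O(1/\delta^2)}$. Theorem~\ref{thm:dot} replaces $1/\delta^2$ by the optimal $1/(\delta\log(1/\delta))$.

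\section{Our Results}

Logarithms are natural unless a base is shown. Define the \emph{critical dimension}
\[
D=\frac{\log n}{\log\big(e+\Delta^{-2}\log n\big)}
\]
and the exponent
\begin{equation}\label{eq:L}
L(n,d,\Delta)=
\begin{cases}
\log n+\dfrac{\min\{d,D\}^2}{\Delta^2} & \text{if }\Delta>n^{-1/2},\\[2ex]
n\log\dfrac{e}{n\Delta^2} & \text{if }\Delta\le n^{-1/2}.
\end{cases}
\end{equation}
The two expressions have the same order at $\Delta=n^{-1/2}$. We write $L$ when the arguments are clear. We begin with the hard instances.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $n\ge2$, $d\ge1$ and $\Delta>0$, some data set of $n$ pairwise $\Delta$-separated points in $\R^d$ satisfies
\[
1/\gamma\ge e^{L/C}\qquad\text{and}\qquad n/\lambda_{\min}(K)\ge e^{L/C}.
\]
\end{theorem}

Our main result says that no data set is substantially worse, even if only the classes are separated.

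\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $n\ge2$, $d\ge1$ and $\Delta>0$, every $\Delta$-class-separated data set of $n$ points in $\R^d$ satisfies
\[
1/\gamma\le e^{CL}.
\]
If the points are pairwise $\Delta$-separated, then also $n/\lambda_{\min}(K)\le e^{CL}$.
\end{theorem}

\begin{remark}
The theorems describe the cost of choosing too large a bandwidth $\sigma$. Suppose $d\ge\log n$ and $\sigma<\Delta\sqrt n$, and let $\rho=\sigma\sqrt{\log n}/\Delta$. Then the worst-case margin is
\[
n^{-\Theta\left(1+\rho^2/\log^2(e+\rho)\right)}.
\]
It is inverse polynomial exactly when $\rho=O(1)$. For $\sigma=\Delta$ it is $n^{-\Theta(\log n/(\log\log n)^2)}$.
\end{remark}

The Gaussian case determines the answer for other radial kernels. By Schoenberg's theorem \cite{Sch38}, a continuous radial kernel that is positive definite in every dimension, equals $1$ on the diagonal and vanishes at infinity has the form
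\begin{equation}\label{eq:radial}
k_\mu(x,x')=\int e^{-s\norm{x-x'}^2/2}\,d\mu(s),
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$.

\begin{theorem}\label{thm:radial}
Let $\gamma_\mu$ be the infimum of the margin of $k_\mu$ over all $\Delta$-class-separated data sets of $n$ points in $\R^d$. Then, with absolute implied constants,
\[
\log\frac1{\gamma_\mu}=\Theta(\Lambda),\qquad\text{where}\quad
\Lambda=\inf_{s>0}\max\Big\{L(n,d,\sqrt s\,\Delta),\ \log\frac1{\mu[s,\infty)}\Big\}.
\]
In particular, for $\Delta=1$ and $d=n$, we have $\gamma_\mu\ge n^{-O(1)}$ if and only if $\mu[s,\infty)\ge e^{-O(s)}$ as $s\to\infty$.
\end{theorem}

The last theorem concerns data on a sphere. A polynomial $p$ \emph{sign-represents} a data set if $y_ip(x_i)>0$ for all $i$.

\begin{theorem}\label{thm:dot}
Let $1/n\le\delta\le1/6$ and $t^*=\frac{\log n}{\delta\log(1/\delta)}$. Consider $\delta$-class-separated data sets of $n$ unit vectors, in any dimension.
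\begin{enumerate}
\item Each of them is sign-represented by a polynomial of degree $O(t^*)$, and some require degree at least $t^*/24$.
\item Let $k(x,x')=\sum_{t\ge0}a_t\inner{x}{x'}^t$, where $b^{-1}\alpha^t\le a_t\le b\beta^t$ for constants $b\ge1$ and $0<\alpha\le\beta<1$. The infimum of the margin lies between $e^{-Ct^*}$ and $Ce^{-t^*/C}$, where $C$ depends only on $b,\alpha,\beta$.
\end{enumerate}
The hard instances can be taken pairwise $\delta$-separated.
\end{theorem}

An example for the second part is the kernel $1/(1-\frac12\inner{x}{x'})$ of \cite{SSS11}. We have made no effort to reduce the numerical constants in any of the proofs.

\section{Proof Overview}

We describe the arguments for $\Delta=1$ and unrestricted dimension. Complete proofs are in the appendices.

\subsection{Lower Bound}

A ball of radius $6m$ in $\R^r$ contains $(6m)^r$ points at mutual distance at least $1$. This exceeds the dimension of the space of polynomials of degree less than $rm$. Some nonzero vector $c$ on these points therefore annihilates all such polynomials. We use the signs of $c$ as labels.

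If $\norm c_1=1$, Taylor's theorem gives $c^\top Kc\le(200m/r)^{rm}$. Taking $m$ to be a small multiple of $r$ makes this $e^{-\Omega(r^2)}$. The construction uses $r^{\Theta(r)}$ points, so we can afford $r$ of order $\log n/\log\log n$.

\subsection{Upper Bound}

Reducing the dimension and then applying the classical bound cannot give the right exponent. An embedding of $n$ points with constant distortion may need $\Omega(\log n)$ dimensions, where the classical exponent is already $\log^2n$. We instead show that strong cancellation requires many points.

Suppose that $c$ is admissible and $c^\top Kc\le e^{-\Omega(T)}$. Normalize so that the largest coefficient has absolute value $1$, and place its point at the origin. For a scale $s\ge1$, form the matrix
\[
(G_s)_{ij}=\sqrt{|c_ic_j|}\ e^{-\frac s2\left(\norm{x_i}^2+\norm{x_j}^2\right)}\ e^{-\frac s2\norm{x_i-x_j}^2}.
\]
This is a kernel matrix of bandwidth $s^{-1/2}$, weighted by $|c|$ and localized near the origin. Let $N(s,\ell)$ be its effective dimension at regularization $e^{-\ell}$. This is a smoothed count of the eigenvalues above $e^{-\ell}$, and it lies between $1/2$ and $n$. The proof has three steps.

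\emph{Cancellation persists at finer scales.} Let $Y=\diag(y)$. The quantity $\tr(G_sYG_sY)$ is a bounded analytic function of $s$ in the right half-plane. It is tiny for small $s$, so it is at most $n^2e^{-\Omega(T/s)}$ for every $s\ge1$. Thus $Y$ maps the leading eigenvectors of $G_s$ to vectors nearly orthogonal to all of them.

\emph{The effective dimension grows.} Let $A=\log(I+e^\ell G_s)$. By the first step, a constant fraction of the squared Frobenius norm of $A$ sits on pairs with opposite labels. These pairs are far apart, so $\sum_{ij}\norm{x_i-x_j}^2A_{ij}^2$ is at least a constant times $\tr A^2$. A commutator identity bounds the same sum by $O(\ell/s)\,N(s,\ell)$. Most of the counted eigenvalues must then be close to the threshold $e^{-\ell}$ on a logarithmic scale. Repeating this at successive thresholds gives
\[
N(s,T/s)\ \ge\ e^{\Omega(\sqrt T)}\,N\big(s,T/(2s)\big).
\]
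At a single scale, this yields $T=O(\log^2n)$.

\emph{The gains at different scales multiply.} Up to error $e^{-\ell}$, the matrix $G_s$ only involves polynomials of degree $O(\ell)$. Widening the kernel from scale $Bs$ to scale $s$ therefore costs a factor $B^{O(\ell)}$. This multiplies the required value of $\ell$ by $O(\log B)$, whereas the available value is multiplied by $B$. Taking $B=32$, we get
\[
N\big(32s,T/(32s)\big)\ \le\ 2\,N\big(s,T/(2s)\big).
\]

We can alternate the last two inequalities for $\Omega(\log(T/\log n))$ scales. The result is $\sqrt T\,\log(T/\log n)=O(\log n)$, which gives $T=O(\log^2n/(\log\log n)^2)$.

\section{Conclusion}

We determined the worst-case margin and conditioning of the Gaussian kernel on separated data, up to a constant factor in the exponent. The classical dependence on the dimension is correct up to the critical dimension $D$. Beyond it, extra dimensions change the exponent by at most a constant factor. The result extends to radial kernels and to dot-product kernels with geometrically decaying coefficients. We do not determine the leading constant in the exponent. Our construction suggests that it depends on the density of sphere packings.

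\appendix

\section{Preliminaries}

We write $H\succeq H'$ if $H-H'$ is positive semidefinite, and $H\circ H'$ for the entrywise product. Tensors carry the Frobenius norm. For $s\ge0$, let
\[
K_s=\big[e^{-s\norm{x_i-x_j}^2/2}\big]_{i,j},
\]
so that $K=K_1$ and $K_s\circ K_{s'}=K_{s+s'}$. Lemma~\ref{lem:two} is quoted from the literature. All other lemmas are proved in Appendix~\ref{sec:lemmas}.

\paragraph{Feature Expansions}
If $g$ is a standard Gaussian vector in $\R^d$, then
\begin{equation}\label{eq:fourier}
c^\top K_sc=\E\,\Big|\sum_jc_je^{\ii\sqrt s\inner{g}{x_j}}\Big|^2.
\end{equation}
The map $x\mapsto e^{-\norm x^2/2}(x^{\otimes t}/\sqrt{t!})_{t\ge0}$ is a feature map for $k$. Hence $\cH$ consists of the functions
\begin{equation}\label{eq:fock}
f(x)=e^{-\norm x^2/2}\sum_{t\ge0}\inner{P_t}{x^{\otimes t}}
\qquad\text{with}\qquad\sum_{t\ge0}t!\,\norm{P_t}^2<\infty,
\end{equation}
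and $\norm f_{\cH}^2$ is the minimum of the last sum over all such representations of $f$.

\paragraph{Entrywise Products}
By Schur's product theorem, $H\succeq H'$ and $Z\succeq0$ imply $H\circ Z\succeq H'\circ Z$. We will use two rank-one minorants of $K_s$. The second is a special case of an inequality of Vyb\'iral \cite{Vyb20}.

\begin{lemma}\label{lem:schur}
For $s\ge0$, we have $K_s\succeq vv^\top$ with $v_i=e^{-s\norm{x_i}^2/2}$, and $K_s\succeq\frac1n\mathbf 1\mathbf 1^\top$.
\end{lemma}

\paragraph{Analytic Continuation}
We need the two-constants theorem for a half-plane; see \cite[Section 4.3]{Ran95}.

\begin{lemma}\label{lem:two}
Let $F$ be holomorphic on $\{\operatorname{Re}w>0\}$ and continuous on its closure, with $|F|\le1$. Suppose that $|F(\ii v)|\le\varepsilon\le1$ for all real $v$ with $|v|\le a$. Then $|F(w)|\le\varepsilon^{\frac2\pi\arctan(a/w)}$ for all real $w>0$.
\end{lemma}

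\paragraph{Effective Dimension}
Let $\phi(u)=u/(1+u)$. For $H\succeq0$ with eigenvalues $\lambda_p$, the effective dimension \cite{Zha05} is
\[
\cN(H)=\tr\big(H(I+H)^{-1}\big)=\sum_p\phi(\lambda_p).
\]

\begin{lemma}\label{lem:eff}
Let $H,H',Z\succeq0$, and let $E$ be a diagonal matrix with entries in $[0,1]$. If $H\preceq EH'E+Z$, then $\cN(H)\le\cN(H')+\tr Z$.
\end{lemma}

\section{Proof for the Lower Bound}

\subsection{Construction}

A vector $c$ \emph{annihilates} a function $p$ if $\sum_jc_jp(x_j)=0$. The first lemma provides more separated points than there are low-degree polynomials. The spare factor $2$ will be used in Appendix~\ref{sec:ext}.

\begin{lemma}\label{lem:pack}
Let $r,m\ge1$ be integers. The ball of radius $6m\Delta$ in $\R^r$ contains $(6m)^r$ pairwise $\Delta$-separated points. The space of polynomials on $\R^r$ of degree less than $rm$ has dimension less than $(6m)^r/2$.
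\end{lemma}

\begin{lemma}\label{lem:cancel}
Let $r,m\ge1$ be integers with $r\le d$ and $(6m)^r\le n$. There are $n$ pairwise $\Delta$-separated points in $\R^d$ and a vector $c$ with $\norm c_1=1$ such that
\[
c^\top K_sc\le\Big(\frac{200\,m\Delta^2}{r}\Big)^{rm}\qquad\text{for all }0\le s\le1.
\]
\end{lemma}

\subsection{Choice of Parameters}

Set $C_0=10^4$.

\begin{proposition}\label{prop:hard}
If $L\ge C_0\log n$, there are $n$ pairwise $\Delta$-separated points in $\R^d$ and a vector $c$ with $\norm c_1=1$ such that $c^\top K_sc\le e^{-L/C_0}$ for all $0\le s\le1$.
\end{proposition}

\begin{proof}
First suppose that $\Delta>n^{-1/2}$. Take
\[
r=\max\{1,\lfloor\min\{d,D\}\rfloor\},\qquad m=\lfloor r/(600\Delta^2)\rfloor.
\]
Since $r\ge\frac12\min\{d,D\}$ and $L-\log n\ge L/2$, we have $r^2/\Delta^2\ge L/8\ge1250\log n$. Since $D\le\log n$, we also have $r\le2\log n$. Thus $r/\Delta^2\ge625$, which gives $m\ge1$ and $m\ge r/(1200\Delta^2)$.

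Next we check that $(6m)^r\le n$. If $r=1$, then $6m\le\Delta^{-2}<n$. If $r\ge2$, then $r\le D\le\log n$, so $(6m)^r\le(e+\Delta^{-2}\log n)^D=n$. Lemma~\ref{lem:cancel} now gives
\[
c^\top K_sc\le3^{-rm}\le e^{-r^2/(1200\Delta^2)}\le e^{-L/9600}.
\]

Now suppose that $\Delta\le n^{-1/2}$, so that $n\Delta^2/e=e^{-L/n}$. If $n\ge600$, apply Lemma~\ref{lem:cancel} with $r=1$ and $m=\lfloor n/600\rfloor\ge n/1200$. Its bound is at most $(n\Delta^2/3)^m\le e^{-L/1200}$. If $n<600$, take points spaced by $\Delta$ on a line and $c=(\frac12,-\frac12,0,\dots,0)$. Then
\[
c^\top K_sc=\tfrac12\big(1-e^{-s\Delta^2/2}\big)\le\Delta^2/4\le e^{-L/n}\le e^{-L/600}.\qedhere
\]
\end{proof}

\subsection{Main Theorem}

For any kernel with unit diagonal and any points, uniformly random labels satisfy $\E[(y/n)^\top K(y/n)]=1/n$. By \eqref{eq:dual},
\begin{equation}\label{eq:trivial}
\min_y\gamma^2\le1/n.
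\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L\ge C_0\log n$, take the points of Proposition~\ref{prop:hard} and labels for which $c$ is admissible. Then $\gamma^2\le e^{-L/C_0}$ by \eqref{eq:dual}. If $L<C_0\log n$, then \eqref{eq:trivial} gives the same bound for some labeling of any pairwise separated set. In both cases \eqref{eq:eig} gives $n/\lambda_{\min}(K)\ge e^{L/C_0}$.
\end{proof}

\section{Proof for the Upper Bound}

Fix a $\Delta$-class-separated data set and a nonzero admissible vector $c$. After rescaling $c$, reordering the points and translating them, we may assume that
\begin{equation}\label{eq:normal}
\norm c_\infty=|c_1|=1\qquad\text{and}\qquad x_1=0.
\end{equation}
This normalization is in force throughout this section and in the proofs of its lemmas. Since $\norm c_1\le n$, a bound $c^\top Kc\ge\varepsilon$ for all such $c$ implies $\gamma^2\ge\varepsilon/n^2$.

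\subsection{Localized Kernel Matrices}

For $s>0$ and integers $t\ge0$, define $n\times n$ matrices by
\[
(G_{s,t})_{ij}=\sqrt{|c_ic_j|}\ e^{-s\norm{x_i}^2-s\norm{x_j}^2}\,\frac{s^t\inner{x_i}{x_j}^t}{t!},
\qquad G_s=\sum_{t\ge0}G_{s,t}.
\]
Each $G_{s,t}$ is a Gram matrix, so it is positive semidefinite. Summing the series gives
\[
(G_s)_{ij}=\sqrt{|c_ic_j|}\ e^{-\frac s2\left(\norm{x_i}^2+\norm{x_j}^2+\norm{x_i-x_j}^2\right)}.
\]
For $u\ge0$ we have $e^{-2u}u^t/t!\le2^{-t}$, and hence $\tr G_{s,t}\le n2^{-t}$.

We will truncate the series as follows. Let $\ell\ge\log(2n)$, so in particular $\ell>1$, and put $\tau=\lceil3\ell\rceil\le4\ell$. Then $2n2^{-\tau}\le e^\ell8^{-\ell}\le e^{-\ell}$. Therefore
\begin{equation}\label{eq:tail}
\sum_{t>\tau}\tr G_{s,t}\le\tfrac12e^{-\ell}
\qquad\text{and}\qquad
\sum_{t>\tau}(t-\tau)\tr G_{s,t}\le e^{-\ell}.
\end{equation}

For $\ell\ge0$, define
\[
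N(s,\ell)=\cN(e^\ell G_s).
\]
This is nondecreasing in $\ell$. Since $(G_s)_{11}=1$, the largest eigenvalue of $G_s$ is at least $1$, and so
\begin{equation}\label{eq:range}
\tfrac12\le N(s,\ell)\le n.
\end{equation}

Let $Y=\diag(y)$. The next lemma carries cancellation from bandwidth $1$ to all finer scales.

\begin{lemma}\label{lem:prop}
Let $T>0$ and suppose that $c^\top Kc\le e^{-28T}$. Then $\tr(G_sYG_sY)\le n^2e^{-4T/s}$ for all $s\ge1$.
\end{lemma}

\subsection{Growth of the Effective Dimension}

For symmetric matrices $H$ and $H'$, define
\[
\cE(H,H')=\sum_{i,j}\norm{x_i-x_j}^2H_{ij}H'_{ij}.
\]
The following estimate uses neither the labels nor the separation. It is a matrix analogue of the logarithmic energy estimate for elliptic equations \cite{Mos61}, with the resolvent as the test function.

\begin{lemma}\label{lem:energy}
Let $s>0$, $\ell\ge\log(2n)$ and $A=\log(I+e^\ell G_s)$. Then $\cE(A,A)\le\frac{12\ell}{s}N(s,\ell)$.
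\end{lemma}

Separation and Lemma~\ref{lem:prop} give a lower bound on the same energy. Comparing the two bounds shows that the effective dimension grows quickly with $\ell$.

\begin{lemma}\label{lem:growth}
Suppose that $c^\top Kc\le e^{-28T}$. Let $s\ge1$, and let $q\ge1$ be an integer such that
\[
T\ge(48q/\Delta)^2\qquad\text{and}\qquad T/s\ge\max\{12q,\ 2\log(2n)\}.
\]
Then $N\big(s,T/(2s)\big)\le e^{-q}N(s,T/s)$.
\end{lemma}

The last ingredient compares two bandwidths.

\begin{lemma}\label{lem:rescale}
For $s>0$ and $\ell\ge\log(2n)$, we have $N(32s,\ell)\le2N(s,16\ell)$.
\end{lemma}

\subsection{Combining the Scales}

\begin{proposition}\label{prop:main}
For any integer $J\ge3$, let
\[
q=\Big\lceil\frac{4\log(2n)}{J}\Big\rceil
\qquad\text{and}\qquad
T=\max\Big\{\Big(\frac{48q}{\Delta}\Big)^2,\ 32^J\log(2n)\Big\}.
\]
Then $c^\top Kc>e^{-28T}$.
\end{proposition}

\begin{proof}
Suppose that $c^\top Kc\le e^{-28T}$. For $0\le j\le J$, put $N_j=N(32^j,T/32^j)$.

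Fix $j<J$ and let $s=32^j$. Then $T/s\ge32\log(2n)$. Since $J\ge3$, we have $q\le\frac43\log(2n)+1\le\frac73\log(2n)$, so $T/s\ge12q$. Apply Lemma~\ref{lem:rescale} with $\ell=T/(32s)$, and then Lemma~\ref{lem:growth}. This gives
\[
N_{j+1}\le2N\big(s,T/(2s)\big)\le2e^{-q}N_j\le e^{-0.3q}N_j.
\]
Multiplying these $J$ inequalities and using \eqref{eq:range}, we obtain
\[
\tfrac12\le N_J\le e^{-0.3qJ}\,n\le(2n)^{-1.2}\,n<\tfrac12,
\]
which is a contradiction.
\end{proof}

We now choose $J$. Assume that $\Delta\ge n^{-1/2}$, let $u=\Delta^{-2}\log n$, and take $J=3+\lfloor\frac12\log_{32}(e+u)\rfloor$. Then $q=O(1+D)$. Because $u\le n\log n$, we have $D=\Omega(1)$, so $q=O(D)$. Moreover,
\[
32^J\log(2n)=O\big(\sqrt{e+u}\,\log n\big)
=O\Big(\log n+\frac{u\log n}{\log^2(e+u)}\Big)
=O\Big(\log n+\frac{D^2}{\Delta^2}\Big).
\]
Proposition~\ref{prop:main} therefore shows that, in every dimension,
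\begin{equation}\label{eq:dimfree}
\log(1/\gamma)=O\big(\log n+D^2/\Delta^2\big)\qquad\text{whenever }\Delta\ge n^{-1/2}.
\end{equation}

\subsection{Main Theorem}

It remains to treat low dimension and very small separation. The first case follows from band-limited smoothing. The second follows from \eqref{eq:dimfree} by rescaling a polynomial.

\begin{lemma}\label{lem:lowdim}
We have $c^\top Kc\ge\frac1{4n}\exp\big(-Cd^2/\Delta^2-\Delta^2/8\big)$ for an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:tiny}
If $\Delta\le n^{-1/2}$, then $c^\top Kc\ge(n\Delta^2/e)^{Cn}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $L\ge\log n$, so polynomial factors in $n$ can be absorbed. If $\Delta\le n^{-1/2}$, the margin bound follows from Lemma~\ref{lem:tiny}. If $\Delta^2\ge\log n$, then $D^2/\Delta^2\le\log n$, and it follows from \eqref{eq:dimfree}.

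In the remaining case $1/n<\Delta^2<\log n$, Lemma~\ref{lem:lowdim} gives $\log(1/\gamma)=O(\log n+d^2/\Delta^2)$. The better of this bound and \eqref{eq:dimfree} is $O(L)$.

Finally, every labeling of pairwise separated points is class-separated. The eigenvalue bound therefore follows from \eqref{eq:eig}.
\end{proof}

\section{Extension to Other Kernels}\label{sec:ext}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
The kernel matrix of \eqref{eq:radial} is $K^\mu=\int K_s\,d\mu(s)$.

\emph{Upper bound.} Fix $s>0$ and an admissible $c$ with $\norm c_1=1$. For every $s'\ge s$, the points $\sqrt{s'}x_i$ are $\sqrt s\Delta$-class-separated. Theorem~\ref{thm:upper} gives
\[
c^\top K^\mu c\ge\mu[s,\infty)\,e^{-2CL(n,d,\sqrt s\Delta)}.
\]
Optimizing over $s$ shows that $\log(1/\gamma_\mu)=O(\Lambda)$.

\emph{Lower bound.} Since $\log n\le\Lambda<\infty$, the number
\[
s_*=\sup\{s>0:\ \mu[s,\infty)>e^{-\Lambda}\}
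\]
is positive and finite, and $\mu(s_*,\infty)\le e^{-\Lambda}$. For $s<s_*$, the definition of $\Lambda$ forces $L(n,d,\sqrt s\Delta)\ge\Lambda$. The function \eqref{eq:L} is left-continuous in $\Delta$, so $L_*:=L(n,d,\sqrt{s_*}\Delta)\ge\Lambda$.

If $L_*<C_0\log n$, then \eqref{eq:trivial} gives $\gamma_\mu^2\le e^{-\Lambda/C_0}$. Otherwise, apply Proposition~\ref{prop:hard} at separation $\sqrt{s_*}\Delta$ and divide the points by $\sqrt{s_*}$. The new points are pairwise $\Delta$-separated. They satisfy $c^\top K_sc\le e^{-\Lambda/C_0}$ for $s\le s_*$, and $c^\top K_sc\le1$ for all $s$. Hence $\gamma_\mu^2\le2e^{-\Lambda/C_0}$. Multiplying by the bound $\gamma_\mu^2\le1/2$ from \eqref{eq:trivial} gives $\gamma_\mu^4\le e^{-\Lambda/C_0}$.

\emph{The case $\Delta=1$, $d=n$.} By \eqref{eq:L}, as $n\to\infty$ we have $L(n,n,\sqrt s)=O(\log n)$ exactly when $s=\Omega(\log n)$. So $\Lambda=O(\log n)$ if and only if $\mu[a\log n,\infty)\ge n^{-O(1)}$ for some constant $a>0$. Since $\mu[s,\infty)$ is nonincreasing, this is equivalent to the stated tail condition.
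\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dot}]
Let $\Gamma_t=[\inner{x_i}{x_j}^t]$. For unit vectors and $\norm c_1=1$, we have $0\le c^\top\Gamma_tc\le1$.

\emph{Upper bounds.} Put $s=t^*$ and note that $s\ge\log n$. Apply Proposition~\ref{prop:main} to the points $\sqrt s\,x_i$, with $\Delta=\delta\sqrt s$ and $J=3+\lfloor\frac12\log_{32}(1/\delta)\rfloor$. Since $\delta s=\log n/\log(1/\delta)\ge1$, we have $q=O(\delta s)$, and so $q^2/\Delta^2=O(s)$. Also $32^J\log(2n)=O(\delta^{-1/2}\log n)=O(s)$. Thus there is an absolute constant $C_1$ such that $c^\top K_sc\ge e^{-C_1s}$ for all admissible $c$ with $\norm c_1=1$.

On the sphere, $K_s=\sum_t\pi_t\Gamma_t$ with $\pi_t=e^{-s}s^t/t!$. These weights satisfy $\sum_{t>\tau}\pi_t\le2^{-\tau}e^s$. For a suitable integer $\tau=O(s)$, every such $c$ therefore satisfies
\[
\sum_{t\le\tau}\pi_t\,c^\top\Gamma_tc\ge\tfrac12e^{-C_1s}.
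\]
By \eqref{eq:dual}, the kernel $\sum_{t\le\tau}\pi_t\inner{x}{x'}^t$ has a positive margin. Its functions are polynomials of degree at most $\tau$, which proves the degree bound. For the second part, $a_t\ge b^{-1}\alpha^\tau\pi_t$ when $t\le\tau$. The squared margin is thus at least $\frac1{2b}\alpha^\tau e^{-C_1s}$.

\emph{Lower bounds.} Let $r=\lfloor\log n/\log(1/\delta)\rfloor$ and $m=\lfloor1/(6\delta)\rfloor$. Both are at least $1$, and they satisfy $rm\ge t^*/24$ and $(6m)^r\le n$. By Lemma~\ref{lem:pack}, the unit ball of $\R^r$ contains $(6m)^r$ pairwise $\delta$-separated points. Lift them to the sphere by $z\mapsto(z,\sqrt{1-\norm z^2})$. This does not decrease distances.

On the lifted points, a polynomial of degree less than $rm$ equals $p_1(z)+\sqrt{1-\norm z^2}\,p_2(z)$, where $p_1$ and $p_2$ have degree less than $rm$. By Lemma~\ref{lem:pack}, these functions span a space of dimension less than $(6m)^r$. Some $c$ with $\norm c_1=1$ annihilates all of them. Add unit vectors in new orthogonal directions, with coefficient $0$, until there are $n$ points. Choose labels for which $c$ is admissible.

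A sign-representing polynomial $p$ has $\sum_ic_ip(x_i)>0$, so its degree is at least $rm$. Moreover, $c^\top\Gamma_tc=0$ for $t<rm$. The squared margin of the dot-product kernel is therefore at most $\sum_{t\ge rm}a_t\le b\beta^{rm}/(1-\beta)$.
\end{proof}

\section{Proofs for the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
We have $(K_s)_{ij}=v_iv_j\sum_ts^t\inner{x_i}{x_j}^t/t!$. Each term of this series defines a positive semidefinite matrix, and the term $t=0$ is $vv^\top$.

For the second claim, write $K_{s/2}$ as the Gram matrix of unit vectors $w_1,\dots,w_n\in\R^n$. Given $z\in\R^n$, let $M=\sum_iz_iw_iw_i^\top$. Then
\[
\Big(\sum_iz_i\Big)^2=(\tr M)^2\le n\tr M^2=n\,z^\top K_sz.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
The function $\phi$ is increasing and $1$-Lipschitz on $[0,\infty)$. By Weyl's monotonicity principle, $\cN(H)\le\cN(EH'E+Z)$. Adding $Z$ to $EH'E$ does not decrease any ordered eigenvalue, and the total increase is $\tr Z$. Hence $\cN(EH'E+Z)\le\cN(EH'E)+\tr Z$. Finally, $EH'E$ has the same eigenvalues as $H'^{1/2}E^2H'^{1/2}\preceq H'$, so $\cN(EH'E)\le\cN(H')$.
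\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Take a maximal $\Delta$-separated subset of the ball. The balls of radius $\Delta$ around its points cover the large ball, so it has at least $(6m)^r$ points. Using $r!\ge e(r/e)^r$, the dimension of the polynomial space is
\[
\binom{rm+r-1}{r}\le\frac{(2rm)^r}{r!}\le\frac{(2em)^r}{e}<\frac{(6m)^r}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Let $t=rm$ and $R=6m\Delta$. Take the points of Lemma~\ref{lem:pack} in the ball of radius $R$ around the origin of $\R^r\subseteq\R^d$. By the dimension count, some $c$ with $\norm c_1=1$ annihilates all polynomials of degree less than $t$. Add distant points with coefficient $0$ until there are $n$ points.

For real $u$, the function $e^{\ii u}$ differs from its Taylor polynomial of degree $t-1$ by at most $|u|^t/t!$. By \eqref{eq:fourier} and Jensen's inequality, for $s\le1$,
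\[
c^\top K_sc\le\sum_j|c_j|\,\frac{\E\inner{g}{x_j}^{2t}}{(t!)^2}
\le\frac{R^{2t}(2t-1)!!}{(t!)^2}\le\frac{(2R^2)^t}{t!}\le\Big(\frac{2eR^2}{t}\Big)^t.
\]
The claim follows because $2eR^2/t=72e\,m\Delta^2/r\le200\,m\Delta^2/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
For complex $z$, define
\[
Q(z)=\sum_{i,j}c_ic_j\,e^{-z\left(\norm{x_i}^2+\norm{x_j}^2+\norm{x_i-x_j}^2\right)}.
\]
Since $y_i|c_i|=c_i$, we have $Q(s)=\tr(G_sYG_sY)$ for $s>0$. The function $Q$ is entire, and $|Q|\le n^2$ on the closed right half-plane.

Let $0\le s\le1/4$ and $v_i=e^{-s\norm{x_i}^2}$. By Lemma~\ref{lem:schur} and Schur's product theorem,
\[
K=K_{2s}\circ K_{2s}\circ K_{1-4s}\succeq\tfrac1nK_{2s}\circ K_{2s}\succeq\tfrac1nK_{2s}\circ vv^\top\succeq0.
\]
Since $Q(s)=c^\top(K_{2s}\circ vv^\top)c$, this shows that $0\le Q(s)\le ne^{-28T}$ on $[0,1/4]$.

Put $a=1/4$ and $\zeta(w)=\sqrt{w+\ii a}\,\sqrt{w-\ii a}$, with principal square roots. This function is continuous on $\{\operatorname{Re}w\ge0\}$ and holomorphic in the interior. Each factor has argument in $[-\pi/4,\pi/4]$, so $\operatorname{Re}\zeta\ge0$. For real $\theta$ with $|\theta|\le a$, we have $\zeta(\ii\theta)=\sqrt{a^2-\theta^2}\in[0,a]$. Lemma~\ref{lem:two} therefore applies to $F(w)=n^{-2}Q(\zeta(w))$ with $\varepsilon=e^{-28T}$.

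Given $s\ge1$, take $w=\sqrt{s^2-a^2}$. Then $\zeta(w)=s$, and
\[
\frac2\pi\arctan\frac aw=\frac2\pi\arcsin\frac as\ge\frac1{2\pi s}\ge\frac1{7s}.
\]
Hence $Q(s)\le n^2e^{-4T/s}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Write $G=G_s$, $\eta=e^{-\ell}$, $W=(G+\eta I)^{-1}$ and $N=N(s,\ell)=\tr(GW)$. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $G$, with eigenvalues $\lambda_1,\dots,\lambda_n$.

\emph{Step 1: $\cE(A,A)\le-\cE(G,W)$.} For $1\le a\le d$, let $X_a$ be the diagonal matrix whose $i$th entry is the $a$th coordinate of $x_i$. The commutator $[X_a,H]$ has entries $(x_{i,a}-x_{j,a})H_{ij}$. Thus
\[
\cE(H,H')=\sum_a\inner{[X_a,H]}{[X_a,H']},
\]
where the inner product is the Frobenius one. For a function $f$ on the spectrum of $G$,
\[
u_p^\top[X_a,f(G)]u_{p'}=\big(f(\lambda_{p'})-f(\lambda_p)\big)\,u_p^\top X_au_{p'}.
\]
Set $\omega_{pp'}=\sum_a(u_p^\top X_au_{p'})^2\ge0$. Computing the inner products in the eigenbasis gives
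\[
\cE(A,A)=\sum_{p,p'}\omega_{pp'}\log^2\frac{\lambda_p+\eta}{\lambda_{p'}+\eta},
\qquad
-\cE(G,W)=\sum_{p,p'}\omega_{pp'}\frac{(\lambda_p-\lambda_{p'})^2}{(\lambda_p+\eta)(\lambda_{p'}+\eta)}.
\]
If $z$ denotes the logarithm in a term of the first sum, then the fraction in the corresponding term of the second sum equals $4\sinh^2(z/2)\ge z^2$. This proves the claim.

\emph{Step 2: bounding $-\cE(G,W)$.} The matrix $G'=\sum_tt\,G_{s,t}$ has entries $s\inner{x_i}{x_j}G_{ij}$. Expanding $\norm{x_i-x_j}^2$, we get
\[
-\cE(G,W)=\frac2s\tr(G'W)-2\sum_i\norm{x_i}^2(GW)_{ii}\le\frac2s\tr(G'W),
\]
because $GW\succeq0$. With $\tau=\lceil3\ell\rceil$, we have
\[
G'\preceq\tau G+\sum_{t>\tau}(t-\tau)G_{s,t}.
\]
By \eqref{eq:tail}, the last sum has trace at most $\eta$. Since $0\preceq W\preceq\eta^{-1}I$, it follows that $\tr(G'W)\le\tau N+1$. Finally, $\tau\le4\ell$, and $1\le2\ell N$ by \eqref{eq:range}. So $\tr(G'W)\le6\ell N$, and the lemma follows.
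\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $T/(2s)\le\ell\le T/s$, so that $\ell\ge\log(2n)$. Put $A=\log(I+e^\ell G_s)$.

We have $0\preceq A\preceq e^\ell G_s$, and hence also $0\preceq YAY\preceq e^\ell YG_sY$. The trace of a product of two positive semidefinite matrices is monotone in each factor. By Lemma~\ref{lem:prop},
\[
\tr(AYAY)\le e^{2\ell}\tr(G_sYG_sY)\le n^2e^{2\ell-4T/s}\le n^2e^{-2\ell}\le\tfrac14.
\]
On the other hand, $\tr A^2\ge\ell^2\ge1$, because $G_s$ has an eigenvalue that is at least $1$. Class separation now gives
\[
\cE(A,A)\ge\Delta^2\sum_{i,j:\ y_i\ne y_j}A_{ij}^2
=\frac{\Delta^2}{2}\big(\tr A^2-\tr(AYAY)\big)\ge\frac{3\Delta^2}{8}\tr A^2.
\]
Together with Lemma~\ref{lem:energy}, this yields
\begin{equation}\label{eq:key}
\tr A^2\le\frac{32\ell}{s\Delta^2}N(s,\ell).
\end{equation}

Next, for all $u\ge0$ and $h>0$,
\begin{equation}\label{eq:scalar}
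\phi(e^{-2h}u)\le h^{-2}\log^2(1+u)+2e^{-h}\phi(u).
\end{equation}
Indeed, if $u\ge e^h$, the first term on the right is at least $1$. If $u<e^h$, then $\phi(e^{-2h}u)\le e^{-2h}(1+u)\phi(u)\le2e^{-h}\phi(u)$.

Take $h=T/(4qs)$, which is at least $3$ by assumption. Sum \eqref{eq:scalar} over the eigenvalues of $e^\ell G_s$. Using \eqref{eq:key} and $\ell\le T/s$, we obtain
\[
N(s,\ell-2h)\le\Big(\frac{512q^2}{T\Delta^2}+2e^{-3}\Big)N(s,\ell)
\le\Big(\frac29+2e^{-3}\Big)N(s,\ell)\le e^{-1}N(s,\ell).
\]
Apply this at $\ell=T/s-2hj$ for $j=0,\dots,q-1$. Since $2hq=T/(2s)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Let $E=\diag(e^{-31s\norm{x_i}^2})$ and $\tau=\lceil3\ell\rceil$. By definition, $G_{32s,t}=32^tEG_{s,t}E$. Therefore
\[
e^\ell G_{32s}\preceq E\big(32^\tau e^\ell G_s\big)E+e^\ell\sum_{t>\tau}G_{32s,t}.
\]
The last term has trace at most $1/2$ by \eqref{eq:tail}. Also $\ell+\tau\log32\le16\ell$. Lemma~\ref{lem:eff} and \eqref{eq:range} give
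\[
N(32s,\ell)\le N(s,16\ell)+\tfrac12\le2N(s,16\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowdim}]
We use the convention $\hat f(\xi)=\int f(x)e^{-\ii\inner{\xi}{x}}dx$. Let $\psi$ be the probability density on $\R$ proportional to $(\sin(u/4)/u)^4$. It has a finite second moment $v$, and $\hat\psi$ is supported in $[-1,1]$.

Put $b=4\sqrt{dv}/\Delta$ and $\Psi(x)=\prod_{a=1}^db\,\psi(bx_a)$. Then $\int\norm x^2\Psi(x)\,dx=\Delta^2/16$. By Markov's inequality, $\Psi$ has mass at least $3/4$ in the open ball of radius $\Delta/2$. Its Fourier transform is supported in the ball of radius $\Omega=b\sqrt d=4\sqrt v\,d/\Delta$.

Let $U_+$ and $U_-$ be the unions of the open balls of radius $\Delta/2$ around the positive and the negative points, respectively. These two sets are disjoint. The function $f=(\mathbf 1_{U_+}-\mathbf 1_{U_-})*\Psi$ therefore satisfies $y_if(x_i)\ge1/2$ for all $i$.

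A ball of radius $\Delta/2$ has volume at most $(2\pi)^{d/2}e^{\Delta^2/8}$, since the centered one has standard Gaussian measure at most $1$. Hence $\norm f_{L^2}^2\le n(2\pi)^{d/2}e^{\Delta^2/8}$.

Let $\varphi$ be the standard Gaussian density on $\R^d$. Fourier inversion, the Cauchy--Schwarz inequality, \eqref{eq:fourier} and Plancherel's theorem give
\begin{align*}
\frac14\le\Big(\sum_jc_jf(x_j)\Big)^2
&\le c^\top Kc\cdot(2\pi)^{-2d}\int\frac{|\hat f|^2}{\varphi}\\
&\le c^\top Kc\cdot(2\pi)^{-d/2}e^{\Omega^2/2}\norm f_{L^2}^2
\le c^\top Kc\cdot n\,e^{\Omega^2/2+\Delta^2/8}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tiny}]
Let $B=1/(n\Delta^2)\ge1$ and $z_i=\sqrt B\,x_i$. The points $z_i$ are $n^{-1/2}$-class-separated. At this separation $D\le1$, so their margin is at least $e^{-O(n)}$ by \eqref{eq:dimfree}. By \eqref{eq:fock}, there are tensors $P_t$ and an absolute constant $C_1$ such that
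\[
\sum_tt!\,\norm{P_t}^2\le e^{2C_1n}
\qquad\text{and}\qquad
y_i\sum_t\inner{P_t}{z_i^{\otimes t}}\ge2\quad\text{for all }i.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_tn^{t/2}\norm{P_t}\le e^{C_1n+n/2}
\qquad\text{and}\qquad
\sum_{t>\tau}n^{t/2}\norm{P_t}\le e^{C_1n+n}\,2^{-\tau/2}.
\]
Choose an integer $\tau=O(n)$ that makes the last bound at most $1$, and let $p(z)=\sum_{t\le\tau}\inner{P_t}{z^{\otimes t}}$. Then $y_ip(z_i)\ge1$ whenever $\norm{z_i}\le\sqrt n$. To deal with the remaining points, define
\[
\tilde p(z)=p(z)\prod_{j:\ \norm{z_j}>\sqrt n}\Big(1-\frac{\inner{z}{z_j}}{\norm{z_j}^2}\Big)^2.
\]
The product is nonnegative, vanishes at the remaining points, and equals $1$ at $z_1=0$. So $y_i\tilde p(z_i)\ge0$ for all $i$, and $y_1\tilde p(z_1)\ge1$.

The degree of $\tilde p$ is at most $\tau'=\tau+2n$. Let $\tilde P_t$ be its coefficient tensors, obtained by expanding the product. The weighted sum $\sum_tn^{t/2}\norm{P_t}$ is submultiplicative under this expansion, and it is at most $2$ for each linear factor. Hence $\sum_tn^{t/2}\norm{\tilde P_t}\le e^{O(n)}$.

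Now let $f(x)=e^{-\norm x^2/2}\tilde p(\sqrt B\,x)$. For $t\le\tau'$ we have $t!\le(\tau')^t$, so \eqref{eq:fock} gives
\[
\norm f_{\cH}\le\sum_{t\le\tau'}\sqrt{t!}\,B^{t/2}\norm{\tilde P_t}
\le\Big(\frac{\tau'B}{n}\Big)^{\tau'/2}e^{O(n)}\le(eB)^{O(n)}.
\]
Since $c$ is admissible and $|c_1|=1$, we conclude that
\[
1\le\sum_ic_if(x_i)\le\norm f_{\cH}\sqrt{c^\top Kc}\le(eB)^{O(n)}\sqrt{c^\top Kc}.\qedhere
\]
\end{proof}

\end{document}
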